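# Packing Arborescences with Individual Weighted-Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Key-words:** Directed network design; Edmonds' branching theorem; Weighted degree constraints; Splitting-off.

## Abstract

By Edmonds' theorem, a directed graph $G$ that is $k$-edge-outconnected from a root contains $k$ edge-disjoint spanning arborescences. We ask how small the outdegrees can be made in every one of these arborescences. Given non-negative edge weights, let $w_G(v)$ be the total weight and $\mu(v)$ the largest weight of the edges leaving $v$.

For every $1\le \ell\le k$ we find in polynomial time $\ell$ edge-disjoint arborescences, in each of which every node $v$ has weighted outdegree at most $w_G(v)/(k-\ell+1)+O(k^9)\,\mu(v)$. The coefficient $1/(k-\ell+1)$ is best possible for all $k$ and $\ell$.

The additive term can be made much smaller if a constant factor is lost in the coefficient. For fixed $\varepsilon,\eta\in(0,1)$, a randomized algorithm finds $(1-\varepsilon)k$ edge-disjoint arborescences with weighted outdegrees $O(w_G(v)/k+\min\{k,\log n\}^{\eta}\mu(v))$, where $n$ is the number of nodes. This yields a multicriteria approximation algorithm for packing arborescences when each of them must obey the degree bounds.

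## 1 Introduction

### 1.1 Problem definition

A source that broadcasts a stream can cut it into parts and send each part along its own arborescence. Edge capacities require the arborescences to be edge-disjoint, and a node can make only a limited number of copies of each part. Each requirement is well understood separately: the first through Edmonds' theorem, and the second through degree constrained network design [2, 8, 10]. We study them together.

Graphs are directed and may have parallel edges, which are listed explicitly. A graph $G=(V,E)$ has $n\ge2$ nodes, a root $r$, and edge weights $w_e\ge0$. An *arborescence* is always spanning and directed away from $r$. For a subgraph or an edge set $H$, let $\delta_H(v)$ be the set of its edges leaving $v$. The *weighted degree* of $v$ in $H$ is $w_H(v)=w(\delta_H(v))$. We write $\mu(v)$ for the largest weight in $\delta_G(v)$, with $\mu(v)=0$ if this set is empty. Logarithms are binary.

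**Definition 1.1** *A graph is* $k$-edge-outconnected *if it has $k$ edge-disjoint paths from $r$ to each other node. Equivalently, at least $k$ edges enter every non-empty subset of $V\setminus\{r\}$.*

Edmonds' theorem [4] states that a graph is $k$-edge-outconnected exactly when it contains $k$ edge-disjoint arborescences. These can be found in polynomial time. We consider the following problem.

> **Individually Constrained Arborescence Packing (ICAP)**
>
> *Instance:* A graph $G$ with root $r$, non-negative edge costs and edge weights, degree bounds $\{b(v):v\in V\}$, and an integer $k$.
>
> *Objective:* Find edge-disjoint arborescences $T_1,\dots,T_k$ of minimum total cost such that $w_{T_i}(v)\le b(v)$ for all $i$ and $v$.

Nutov [10] studied the packing problem in which the bounds apply to the union $T_1\cup\dots\cup T_k$. There it suffices to find one $k$-edge-outconnected subgraph of low degree and decompose it arbitrarily. For ICAP the decomposition is the difficulty, since one arborescence may receive nearly all the edges leaving a node.

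### 1.2 Our results

Our main result determines how the degrees depend on the number of arborescences packed.

**Theorem 1.1** *Let $G$ be $k$-edge-outconnected and let $1\le\ell\le k$. One can compute in polynomial time edge-disjoint arborescences $T_1,\dots,T_\ell$ of $G$ such that*
$$w_{T_i}(v)\le \frac{w_G(v)}{k-\ell+1}+138\,k^9\mu(v)\qquad\text{for all } i \text{ and all } v\in V .$$

Thus, up to the additive term, giving up one arborescence bounds the degrees in each of the others by $w_G(v)/2$, giving up two bounds them by $w_G(v)/3$, and so on. The next theorem shows that no smaller coefficient is possible with an additive term that depends only on $k$, even for unit weights.

**Theorem 1.2** *For all $1\le\ell\le k$ and $m\ge1$ there is a $k$-edge-outconnected graph of maximum outdegree at most $(k-\ell+1)m+\ell-1$ in which every family of $\ell$ edge-disjoint arborescences has a member of maximum outdegree at least $m$.*

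Theorem 1.1 is informative when the degrees are large compared with $k$. To handle smaller degrees, we reduce the additive term.

**Theorem 1.3** *Fix $\varepsilon,\eta\in(0,1)$, let $G$ be $k$-edge-outconnected, and let $\kappa=\min\{k,\log n\}$. For each of the two bounds below, a randomized algorithm computes in expected polynomial time at least $(1-\varepsilon)k$ edge-disjoint arborescences $T_i$, all of which satisfy that bound at every node $v$:*

*(i)* $\;w_{T_i}(v)\le(1+\eta)\,\dfrac{w_G(v)}{\varepsilon k}+O(\kappa^{45})\,\mu(v)$;

*(ii)* $\;w_{T_i}(v)=O\!\left(\dfrac{w_G(v)}{k}+\kappa^{\eta}\mu(v)\right)$.

*The hidden constants depend only on $\varepsilon$ and $\eta$.*

For example, a $k$-edge-outconnected graph with outdegrees $O(k)$ contains $(1-\varepsilon)k$ edge-disjoint arborescences of maximum outdegree $O(\kappa^\eta)$.

Table 1 compares these bounds with what the known theorems for a single arborescence give. To use those theorems, divide $k$ edge-disjoint arborescences into $\ell$ families of size $\lfloor k/\ell\rfloor$ and find one low degree arborescence in the union of each family. The resulting coefficient is at least $\ell/k$, and nothing is gained once $\ell>k/2$.

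| source | arborescences | coefficient of $w_G(v)$ | coefficient of $\mu(v)$ |
|---|---|---|---|
| [4] and [10] | any $\ell\le k$ | $5/\lfloor k/\ell\rfloor$ | $5$ |
| Theorem 1.1 | any $\ell\le k$ | $1/(k-\ell+1)$, optimal | $O(k^9)$ |
| Theorem 1.3(i) | $(1-\varepsilon)k$ | $(1+\eta)/(\varepsilon k)$ | $O(\kappa^{45})$ |
| Theorem 1.3(ii) | $(1-\varepsilon)k$ | $O(1/k)$ | $O(\kappa^{\eta})$ |

Table 1: Bounds on the weighted degree of $v$ in each arborescence. In the last two rows $\varepsilon$ and $\eta$ are fixed.

**Corollary 1.4** *Fix $\varepsilon,\eta\in(0,1)$. Given a feasible instance of* ICAP, *one can compute in expected polynomial time at least $(1-\varepsilon)k$ edge-disjoint arborescences of total cost at most $2\cdot\mathsf{opt}$, each with weighted degrees $O(\kappa^\eta)\,b(v)$. For unit weights the degrees are $O(b(v)+\kappa^\eta)$.*

**Proof:** Delete every edge whose weight exceeds the bound of its tail, so that $\mu(v)\le b(v)$. The union of an optimal solution is $k$-edge-outconnected, has cost $\mathsf{opt}$, and has weighted degrees at most $kb(v)$. Theorem 1.1 of [10] therefore computes in polynomial time a $k$-edge-outconnected subgraph of cost at most $2\cdot\mathsf{opt}$ and weighted degrees at most $7kb(v)$. Apply Theorem 1.3(ii) to this subgraph. □

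We do not know whether the additive terms in Theorems 1.1 and 1.3 can be replaced by $O(\mu(v))$.

### 1.3 Previous and related work

The case $\ell=1$ was raised by Bang-Jensen, Thomassé, and Yeo [1]. For unit weights, Bansal, Khandekar, and Nagarajan [2] proved that a $k$-edge-outconnected graph has an arborescence with outdegrees at most $\lceil|\delta_G(v)|/k\rceil+2$, improving on Lau, Naor, Salavatipour, and Singh [8]. Nutov [10] treated arbitrary weights. His theorem gives an arborescence with weighted degrees at most $5\max\{w_G(v)/k,\mu(v)\}$. These results use iterative rounding and produce a single subgraph.

For undirected graphs, Kriesell [7] conjectured that a union of $k$ edge-disjoint spanning trees can be decomposed into $k$ spanning trees with nearly equal degrees at every node. Hörsch [5] proved this with error $O(\log k)$, and asked whether two arborescences can be balanced in the same way. Illingworth, Powierski, Scott, and Tamitegama [6] showed that they cannot. Hence some arborescences must be given up in the directed case. Theorems 1.1 and 1.2 determine what is gained by doing so.

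Our algorithms remove nodes and later reinsert them, as do the proofs in [5, 6, 7]. For the removal we use Mader's splitting-off theorem [9]. Ignoring a degree constraint once few edges remain in it is standard in iterative rounding, and the distinction between black and white sets is taken from [10]. We also use the sorted blocks of Shmoys and Tardos [12], the rounding method of Beck and Fiala [3], and random concentrators as in Pinsker [11]. The example in Theorem 1.2 adapts the integrality gap construction of [2].

## 2 Proof of Theorem 1.1

Let $\sigma=k-\ell$. A *$k$-arborescence* is a $k$-edge-outconnected graph in which $r$ has indegree $0$ and all other nodes have indegree $k$. By Edmonds' theorem we may assume that $G$ is a $k$-arborescence.

When we speak of edges entering a *set*, we mean a non-empty subset of $V\setminus\{r\}$. A set is *tight* if exactly $k$ edges enter it. Singletons are tight. By submodularity of the indegree, the union of two intersecting tight sets is tight.

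To *split off* a node $z\neq r$, we pair the edges leaving $z$ with distinct edges entering $z$, replace each pair $xz,zy$ by an edge $xy$, and delete $z$. We regard $xy$ as the edge $xz$ with a new head, and say that this edge is *extended at $z$*. The unpaired edges entering $z$ are *dropped at $z$*. An edge keeps its weight under all our operations, and this weight always counts toward its tail in the input graph.

**Fact 2.1 (Mader [9])** *Suppose that no edge enters $r$, that the outdegree of $z\ne r$ is at most its indegree, and that at least $k$ edges enter every set other than $\{z\}$. Then $z$ can be split off, in polynomial time, so that the result is $k$-edge-outconnected.*

Mader's theorem is usually stated for a node $z$ with equal indegree and outdegree, and it preserves $k$-edge-connectivity between all other nodes. To obtain Fact 2.1, add $k$ edges to $r$ from every node other than $r$ and $z$, balance $z$ by adding edges $zr$, and delete all edges entering $r$ afterwards. If we start from a $k$-arborescence, the result is again a $k$-arborescence. In particular it has no loops.

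A *packing* is a coloring of some edges by $1,\dots,\ell$ in which every color class is an arborescence. Suppose that $G'$ is obtained from a $k$-arborescence $G$ by splitting off a set $Z$ of pairwise non-adjacent nodes. We *lift* a packing of $G'$ to $G$ in two steps:

1. Both edges of each pair get the color, if any, of the extended edge.
2. If several edges entering a node $z\in Z$ have the same color, we keep the color only on one whose tail has least depth in the corresponding arborescence of $G'$.

Let $M(z)$ be the set of *missing* colors, those that do not enter $z$ after lifting.

**Lemma 2.2** *After lifting, exactly $|M(z)|+\sigma$ edges entering each $z\in Z$ are uncolored. If, for each $z\in Z$, the colors of $M(z)$ are given to distinct such edges, then the result is a packing of $G$.*

**Proof:** Of the $k$ edges entering $z$, exactly $\ell-|M(z)|$ are colored. For the second statement fix a color. Every node other than $r$ is entered by exactly one edge of this color. Label each node of $G'$ by its depth, and label each $z\in Z$ by the label of its parent plus $1/2$. Labels increase along every edge of the color, so the color class has no cycle. □

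We divide the edges of positive weight into *groups*. For a node $v$ and $j\ge0$, the group of *scale* $\omega=2^{-j}\mu(v)$ consists of the edges leaving $v$ with weight in $(\omega/2,\omega]$. Let
$$\Delta=68k^9 .$$
The algorithm repeatedly makes the graph smaller. The following terms refer to the current graph.

- An edge is *constrained* if its group has more than $\Delta$ edges. All other edges, including those of weight $0$, are *free*.
- A node is *black* if it is the tail of a constrained edge, and *white* otherwise. A set is *white* if all its nodes are white.
- $h(z)$ is the number of constrained edges entering $z$. The node $z$ is *large* if $h(z)\ge\sigma+2$.
- A white node $z\ne r$ is a *candidate* if $|\delta(z)|\le k-h(z)$.

The maximal white tight sets partition the white nodes other than $r$, and they can be found by maximum flow computations.

**Definition 2.1** *A* good reduction *of $G$ splits off a non-empty set $Z$ of pairwise non-adjacent candidates, and produces a $k$-arborescence $G'$ such that:*

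*(R1) If a constrained edge is extended at $z\in Z$, then some white set $X$, tight in $G'$, contains an endnode of every edge extended at $z$.*

*(R2) In every group, the number of constrained edges dropped at large nodes of $Z$ is either $0$ or at least $4k^3$.*

*Here "constrained", "white" and "large" refer to $G$.*

Condition (R1) will allow us to color a constrained edge only once, at the node where it is dropped. Condition (R2) will prevent rounding errors from accumulating over successive reductions. Call a $k$-arborescence *reduced* if it has at least two nodes and all its white tight sets are singletons. Since $2\Delta+2k\le138k^9$, Theorem 1.1 follows from the next two statements.

**Theorem 2.3** *Suppose that a good reduction of any reduced $k$-arborescence can be found in polynomial time. Then one can find in polynomial time a packing in which every color has weighted degree at most $w_G(v)/(\sigma+1)+(2\Delta+2k)\mu(v)$ at every node $v$.*

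**Theorem 2.4** *Every reduced $k$-arborescence has a good reduction, and one can be found in polynomial time.*

## 3 The algorithm (Proof of Theorem 2.3)

We need two known rounding lemmas, which we prove for completeness.

**Lemma 3.1** *Let $D$ be a union of disjoint edge sets, each of size $q$. Then $D$ can be partitioned into classes $E_1,\dots,E_q$, each containing one edge of every set, such that $w_{E_i}(v)\le w_D(v)/q+\mu(v)$ for all $i$ and $v$.*

**Proof:** Sort each $\delta_D(v)$ by non-increasing weight and cut it into consecutive blocks of size $q$, the last possibly smaller. Form a bipartite multigraph in which each edge of $D$ joins its set to its block. Its maximum degree is $q$, so König's theorem partitions it into $q$ matchings. A matching contains one edge of each set and at most one of each block. The edge from the first block of $v$ weighs at most $\mu(v)$. The edge from any later block weighs at most the average weight in the preceding block. □

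**Lemma 3.2** *Suppose that for each $z\in Z$ we have a probability distribution on a finite list of non-negative vectors, each with coordinate sum at most $k$. One can choose in polynomial time a vector for each $z$ so that every coordinate of their sum exceeds its expectation by at most $2k$.*

**Proof:** Regard the probabilities as variables, and suppose that $m>0$ of them are fractional. Call a coordinate *active* if its entries in the corresponding $m$ vectors sum to more than $2k$. Fewer than $m/2$ coordinates are active, and at most $m/2$ lists have a fractional variable. We can therefore move the fractional variables until one more becomes integral, while preserving the sum of the variables of each list and the expectation of each active coordinate. Repeat until all variables are integral. After a coordinate ceases to be active, it grows by at most $2k$. □

> **Algorithm**
>
> *While* the graph has a node other than $r$ *do:*
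>
> 1. Contract every maximal white tight set, deleting the edges inside it.
> 2. Apply a good reduction.
>
> *EndWhile*
>
> Start from the empty packing on $\{r\}$. Undo the steps in reverse order, extending the packing as described below.

Step 1 deletes only free edges, so it does not change which edges are constrained. It produces a reduced $k$-arborescence, so Step 2 applies.

Groups only shrink. Hence free edges stay free, white nodes stay white, and at most $\Delta$ edges of a group are ever free. If $F$ is the set of edges that are free at some time, then
$$w_F(v)\le\sum_{j\ge0}\Delta2^{-j}\mu(v)=2\Delta\mu(v). \tag{1}$$

### 3.1 Undoing a contraction

**Lemma 3.3** *A packing can be extended through Step 1 by coloring only free edges, so that every color enters every white tight set exactly once.*

**Proof:** Let $Y$ be one of the contracted sets. In the graph before the contraction, shrink $V\setminus Y$ to a root and apply Edmonds' theorem. Each of the resulting $k$ arborescences enters every tight subset of $Y$, including $Y$ itself, exactly once. Each color of the packing uses one edge entering $Y$. Extend the color inside $Y$ by the arborescence containing that edge. The edges inside $Y$ are free, and every white tight set lies in some such $Y$. □

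### 3.2 Undoing a good reduction

Let $G'$ be the result of a good reduction, and lift its packing. For $z\in Z$, let $\gamma(z)$ be the number of constrained edges dropped at $z$, and let $\varphi(z)$ be the number of uncolored free edges entering $z$. Only these $\gamma(z)+\varphi(z)$ *usable* edges will receive missing colors.

**Lemma 3.4** *For every $z\in Z$,*
$$\varphi(z)+\gamma(z)\ge h(z)\qquad\text{and}\qquad |M(z)|\le\varphi(z)+\min\{\gamma(z),\,h(z)-\sigma\}.$$

**Proof:** Since $z$ is a candidate, at least $h(z)$ edges are dropped at it, and all of them are usable. This proves the first inequality.

Let $u$ be the number of constrained edges that are extended at $z$ and uncolored after lifting. By Lemma 2.2,
$$|M(z)|=\varphi(z)+\gamma(z)+u-\sigma .$$
Clearly $\gamma(z)+u\le h(z)$, so it remains to show that $u\le\sigma$.

We may assume that some constrained edge is extended at $z$. Let $X$ be as in (R1). All constrained edges extended at $z$ enter $X$, because their tails are black. The set $X$ is still white in $G'$. By Lemma 3.3, every color enters $X$ exactly once, so exactly $\sigma$ edges entering $X$ are uncolored in $G'$.

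It now suffices to check that lifting does not remove the color of a constrained edge $e$ extended at $z$. Let $e'$ be another edge of the same color extended at $z$. It has an endnode in $X$ and does not enter $X$, so its tail is in $X$. The path of this color from $r$ to the tail of $e'$ thus contains $e$. Hence the tail of $e$ has smaller depth, and $e$ keeps its color. □

**Nodes that are not large.** If $|M(z)|\le\varphi(z)$, we give all missing colors to free edges. Otherwise Lemma 3.4 implies
$$h(z)=\sigma+1,\qquad \gamma(z)\ge1,\qquad |M(z)|=\varphi(z)+1\ge\sigma+2-\gamma(z).$$
So one constrained edge is needed, and there are at least $\sigma+2-\gamma(z)$ colors to choose from for it.

We select this edge in advance, when the while loop ends. For $1\le\gamma\le\sigma+1$, consider the nodes, over all reductions, that were split off with $h(z)=\sigma+1$ and $\gamma(z)=\gamma$. Let $D_\gamma$ be the set of constrained edges dropped at these nodes. By Lemma 3.1 we can *designate* one edge of $D_\gamma$ at each of these nodes, so that the designated edges of $D_\gamma$ leaving any $v$ weigh at most $w_{D_\gamma}(v)/\gamma+\mu(v)$ in total.

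When a designated edge $vz\in D_\gamma$ is needed, it gets the color of $M(z)$ that has so far received the least weight from $\delta_{D_\gamma}(v)$. The other missing colors go to free edges. Since $\gamma(\sigma+2-\gamma)\ge\sigma+1$, each color receives from $\delta_{D_\gamma}(v)$ a total weight of at most
$$\frac{w_{D_\gamma}(v)/\gamma+\mu(v)}{\sigma+2-\gamma}+\mu(v)\le\frac{w_{D_\gamma}(v)}{\sigma+1}+2\mu(v). \tag{2}$$

**Large nodes.** We treat all large nodes of $Z$ together. By Lemma 3.4, a large node $z$ has at least $\max\{|M(z)|,\sigma+2\}$ usable edges. Arrange them in a cycle, place the missing colors on consecutive edges, and apply a uniformly random cyclic shift. Any given edge gets any given color with probability at most $1/(\sigma+2)$.

Represent each shift by a vector with one coordinate for each group and color. Its entry is the weight of the constrained edges of the group that the shift gives to that color, divided by the scale of the group. The coordinate sum is at most $k$. Choose the shifts by Lemma 3.2.

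Consider a group of scale $\omega$ whose constrained edges dropped at large nodes of $Z$ have total weight $W>0$. By (R2), $W\ge2k^3\omega$. Since a large node exists, $\sigma+2\le k$. Each color therefore receives from these edges a weight of at most
$$\frac{W}{\sigma+2}+2k\omega\le\frac{W}{\sigma+2}+\frac{W}{(\sigma+1)(\sigma+2)}=\frac{W}{\sigma+1}. \tag{3}$$

### 3.3 The degrees

By Lemmas 2.2 and 3.3 the algorithm returns a packing. The edges leaving a node that is split off are free, as are the edges inside a contracted set. So an edge outside $F$ can receive a color only at the node where it was dropped. It may lose this color later, but it never receives another.

Each such edge is counted in exactly one application of (2) or (3). Inequality (3) has no additive term, and (2) is used for $\sigma+1\le k$ values of $\gamma$. Thus the edges outside $F$ contribute at most $w_G(v)/(\sigma+1)+2k\mu(v)$ to the weighted degree of $v$ in any color. Adding (1) proves Theorem 2.3.

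## 4 Existence of good reductions (Proof of Theorem 2.4)

Let $G$ be a reduced $k$-arborescence with $n'$ nodes other than $r$. Throughout this section, "constrained", "free", "black", "white" and "large" refer to $G$. Let $g$ be the number of groups with more than $\Delta$ edges, so that there are at most $g$ black nodes. Let $C$ be the set of candidates.

**Claim 4.1** $n'\le(k+1)(|C|+g)$.

**Proof:** Sum $|\delta(z)|-(k-h(z))$ over the white nodes $z\neq r$. An edge between two such nodes is free, so it cancels in this sum. The sum is therefore at most the number of edges entering black nodes, which is at most $kg$. A candidate contributes at least $-k$, and every other term is at least $1$. Hence $(n'-g-|C|)-k|C|\le kg$. □

If some candidate $z$ has $h(z)=0$, then splitting off $z$ by Fact 2.1 is a good reduction. By Claim 4.1 this covers the case $g=0$. From now on assume that $g\ge1$ and that every candidate is entered by a constrained edge.

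### 4.1 Choosing the nodes

A candidate is incident to at most $2k$ edges. So we can greedily find a set $Z_0$ of pairwise non-adjacent candidates with $|Z_0|\ge|C|/(2k+1)$. Splitting off a node of $Z_0$ does not affect the edges incident to the others.

Repeat the following step as long as possible. Find a remaining node $z\in Z_0$ and a constrained edge $e$ entering $z$ such that $e$ enters no tight set of the present graph other than $\{z\}$. Delete $e$ and split off $z$. Fact 2.1 applies because $|\delta(z)|\le k-1$. Let $Z_1$ be the set of nodes split off, and let $G_1$ be the resulting $k$-arborescence. At every node of $Z_1$, a constrained edge is dropped.

**Claim 4.2** *There is a set $N$ of at most $kg$ constrained edges of $G_1$ such that every black node other than $r$ is reached from $r$ by $k$ edge-disjoint paths consisting of free edges and edges of $N$.*

**Proof:** Take $k$ edge-disjoint arborescences of $G_1$. In each, keep only the paths from $r$ to black nodes, and let $N$ consist of the constrained edges kept. Within one arborescence, start with an edge of $N$ and follow kept edges until a black node is first reached. The starting edge is the last edge with a black tail on the path from $r$ to that node. So different starting edges lead to different black nodes, and each arborescence contributes at most $g$ edges to $N$. □

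**Claim 4.3** $|Z_0|\le(k^2+1)|Z_1|+kg$.

**Proof:** Let $z\in Z_0\setminus Z_1$, and let $e$ be a constrained edge entering $z$. Then $e$ enters a tight set $X\neq\{z\}$ of $G_1$. If $X$ is not white, then $e\in N$ by Claim 4.2. This happens for at most $kg$ nodes $z$.

Otherwise $z$ lies in a maximal white tight set $Y$ of $G_1$ with $|Y|\ge2$. Every constrained edge with its head in $Y$ enters $Y$, so $Y$ contains at most $k$ nodes of $Z_0$. Since $G$ is reduced, $Y$ is not tight in $G$. The nodes of $Y$ have indegree $k$ in both graphs, so some extended edge has both ends in $Y$. The sets $Y$ are disjoint, and there are at most $k|Z_1|$ extended edges. This case therefore accounts for at most $k^2|Z_1|$ nodes. □

We now discard some nodes of $Z_1$, in two stages.

1. Discard every node at which an edge of $N$ is extended.
2. While some group has at least one but fewer than $4k^4$ constrained edges entering the remaining large nodes, discard the heads of those edges.

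Each group is treated at most once in the second stage. So at most $kg+4k^4g\le5k^4g$ nodes are discarded. Let $Z$ be the set of remaining nodes.

**Claim 4.4** $Z\ne\emptyset$.

**Proof:** Otherwise $|Z_1|\le5k^4g$. Then $|Z_0|\le11k^6g$ by Claim 4.3, so $|C|\le33k^7g$, and $n'\le68k^8g$ by Claim 4.1. Thus $G$ has $kn'\le\Delta g$ edges. But it has more than $\Delta g$ constrained edges. □

### 4.2 Choosing the pairings

Let $G'$ be obtained from $G$ by splitting off only the nodes of $Z$, with the pairings used above. Call an edge of $G'$ *passing* if it is constrained and extended at a node of $Z$. For a white set $S$, let $\rho(S)$ be the number of edges of $G'$ entering $S$. For any other set $S$, let $\rho(S)$ be the number of non-passing edges entering $S$. We claim that
$$\rho(S)\ge k\quad\text{for every set } S. \tag{4}$$

Indeed, edge-disjoint paths of $G_1$ correspond to edge-disjoint walks of $G'$. So at least $k$ edges enter every set that contains a node of $G_1$. Any other set consists of pairwise non-adjacent nodes of indegree $k$. Finally, the paths of Claim 4.2 use no passing edge, which proves (4) for sets that are not white.

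We will change the pairings while preserving (4). This keeps $G'$ a $k$-arborescence. Note that if $X$ is white and $S\cap X\neq\emptyset$, then for any pairings
$$\rho(S)+\rho(X)\ge\rho(S\cap X)+\rho(S\cup X). \tag{5}$$
For the non-passing edges this is submodularity. A passing edge has a black tail, so it is counted in a white set exactly when its head lies in that set. If $S$ is white, such an edge contributes equally to both sides. If $S$ is not white, it contributes to the right side only through $S\cap X$, and then it is also counted in $\rho(X)$.

Let $uy$ be a passing edge, extended at $z$. At least $h(z)$ edges are dropped at $z$, and fewer than $h(z)$ of them are constrained. So some free edge $x_0z$ is dropped. Applying (4) to $\{y\}$ shows that $y$ is white. Let $X$ be the maximal white tight set of $G'$ containing $y$. We use two exchanges, each of which drops $uz$ and extends $x_0z$.

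**Claim 4.5** *If $x_0\notin X$, then replacing $uy$ by $x_0y$ preserves (4).*

**Proof:** The value $\rho(S)$ decreases only if $S$ is white and contains both $y$ and $x_0$, and then it decreases by one. Such a set is not contained in $X$, so it was not tight. □

**Claim 4.6** *Suppose that $x_0\in X$ and that a free edge $xy'$ extended at $z$ has no endnode in $X$. Then replacing $uy$ and $xy'$ by $xy$ and $x_0y'$ preserves (4).*

**Proof:** First consider three kinds of sets $S$.

- If $S\subseteq X$, then $xy$ takes the place of $uy$, and $\rho(S)$ is unchanged. In particular $\rho(X)$ remains $k$.
- If $S\cap X=\emptyset$, then $x_0y'$ enters $S$ whenever $xy'$ did, so $\rho(S)$ does not decrease.
- If $S\supsetneq X$, then $xy$ enters $S$ whenever $xy'$ did. So $S$ loses at most the edge $uy$. This edge is counted only if $S$ is white, and then $S$ was not tight, by the maximality of $X$.

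Any other set $S$ intersects $X$. Applying (5) in the new graph gives $\rho(S)\ge k+k-k=k$. □

Each exchange decreases the number of passing edges. Perform exchanges until none applies. Now let $z$ be a node with a passing edge, and fix a free edge $x_0z$ dropped at $z$. By Claim 4.5, the heads of all passing edges extended at $z$ lie in the maximal white tight set $X$ containing $x_0$. By Claim 4.6, every free edge extended at $z$ also has an endnode in $X$. Thus (R1) holds.

It remains to obtain (R2). Let every large $z\in Z$ distribute one unit equally among its $h(z)\le k$ constrained entering edges. By the choice of $Z$, a group that receives a positive amount receives at least $4k^3$. By the integrality of flows, we can select one constrained edge entering each large $z\in Z$ so that every such group has at least $4k^3$ selected edges.

Every $z\in Z$ still has a dropped constrained edge, since the exchanges extend only free edges. If the edge selected at $z$ is passing, swap its role with that of a dropped constrained edge. This replaces the tail of a passing edge by another black node, so it affects neither $\rho$ nor (R1). All selected edges are now dropped, and (R2) holds.

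Every step above can be carried out by flow computations, Fact 2.1 and Edmonds' theorem. This proves Theorem 2.4, and with it Theorem 1.1.

## 5 The lower bound (Proof of Theorem 1.2)

Take a complete $m$-ary tree of depth $\ell$, directed away from $r$. Let $P$ be the path that starts at $r$ and visits all other nodes in postorder. Let $G$ be the union of $k-\ell+1$ copies of the tree and $\ell-1$ copies of $P$. As a union of $k$ edge-disjoint arborescences, $G$ is $k$-edge-outconnected. Its outdegrees are at most $(k-\ell+1)m+\ell-1$.

**Claim 5.1** *If an arborescence $T$ enters a node $v$ by a path edge, then it enters every node of the subtree of $v$ by a path edge.*

**Proof:** The subtree of $v$ is an interval of $P$ ending at $v$. We go through it backwards. Suppose that $y\ne v$ is in this interval and that $T$ enters all later nodes of the interval by path edges. These nodes are then descendants of $y$ in $T$, and the tree parent of $y$ is one of them. So $T$ cannot enter $y$ by a tree edge. □

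Suppose that $T_1,\dots,T_\ell$ are edge-disjoint arborescences with all outdegrees less than $m$. Let $v_0=r$. For $i=1,\dots,\ell$, choose a tree child $v_i$ of $v_{i-1}$ that $T_i$ does not enter by a tree edge. The leaf $v_\ell$ lies in the subtree of every $v_i$. By Claim 5.1, all $\ell$ arborescences enter $v_\ell$ by path edges. But only $\ell-1$ path edges enter $v_\ell$, a contradiction.

## 6 Smaller additive terms (Proof of Theorem 1.3)

The idea is to divide the graph gradually into subgraphs of decreasing connectivity. The additive error of each division is then shared by many arborescences.

### 6.1 One division

**Lemma 6.1** *Let $G$ be $k$-edge-outconnected, let $0<\theta\le1/2$, and let $m$ be an integer with $1\le m\le\theta k/8$. One can find in expected polynomial time at least $(1-\theta)k/m$ edge-disjoint $m$-edge-outconnected spanning subgraphs $H_j$ such that*
$$w_{H_j}(v)\le\frac{21m}{\theta^2k}\,w_G(v)+\frac{4k}{\theta}\,\mu(v)\qquad\text{for all } j \text{ and } v.$$

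**Proof:** Assume that $G$ is a $k$-arborescence. Set
$$s=\lceil(1-\theta)k/m\rceil,\qquad \ell=sm,\qquad\sigma=k-\ell,\qquad t=\lfloor\theta k/(4m)\rfloor,\qquad q=2tm .$$
Then $\sigma\ge7\theta k/8$, $\;t\ge\theta k/(6m)$, and $q\le\theta k/2$. We construct a packing whose $\ell$ colors are divided into $s$ *bundles* of size $m$. The subgraph $H_j$ is the union of the arborescences of bundle $j$.

*Removing the nodes.* In this proof a node is black if its current outdegree exceeds $3k/\theta$, and an edge is constrained if its tail is black. Other nodes are white, other edges are free, and $h(z)$ again counts the constrained edges entering $z$. We claim that, as long as a node other than $r$ remains, some $z\neq r$ satisfies
$$|\delta(z)|\le k\qquad\text{and}\qquad|\delta(z)|\le k-h(z)+\theta k/3. \tag{6}$$

If there is no black node, this follows by averaging the outdegrees. Otherwise let $U$ be the set of black nodes, and let $i(U)$ be the number of edges inside $U$. As in Claim 4.1, the sum of $|\delta(z)|-k+h(z)$ over the white nodes $z\ne r$ is at most $k|U|-i(U)$. If (6) fails for every such node, then each term is at least $\theta h(z)/3$. The number of constrained edges is then at most
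$$\frac3\theta\bigl(k|U|-i(U)\bigr)+i(U)\le\frac{3k}{\theta}|U|,$$
which contradicts the definition of $U$.

Split off nodes satisfying (6), one at a time, until only $r$ remains. These nodes are white. For each $v$, at most $3k/\theta$ edges leaving $v$ are ever free.

*Reserving edges.* If $z$ is split off with $h(z)>\sigma$, then by (6) at least $\sigma-\theta k/3\ge q$ edges are dropped at $z$. Call $q$ of them *reserved*. Partition all reserved edges into $q$ classes by Lemma 3.1, and combine the classes into $2t$ *blocks* of $m$ classes each.

Every bundle draws $a=\lfloor6/\theta\rfloor$ blocks independently and uniformly at random. These form its *list*. We want any at most $t$ bundles to have distinct representatives in their lists. By Hall's theorem, this fails only if, for some $j\le t$, the lists of $j$ bundles lie within $j$ blocks. Since $s/(2t)\le3/\theta$ and $2^a\ge512/\theta$, the failure probability is at most
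$$\sum_{j=1}^{t}\binom sj\binom{2t}{j}\Bigl(\frac j{2t}\Bigr)^{aj}\le\sum_{j\ge1}\Bigl(e^2\cdot\frac{s}{2t}\cdot2^{2-a}\Bigr)^j<\frac12 .$$
If a system of representatives needed below does not exist, we draw new lists and restart the coloring.

*Coloring.* Reinsert the nodes in reverse order, using Lemma 2.2. If $h(z)\le\sigma$, then at least $|M(z)|$ uncolored edges entering $z$ are free, and we use those.

Otherwise, at least $|M(z)|$ uncolored edges entering $z$ are not reserved, because $q\le\sigma$. While the missing colors belong to more than $t$ bundles, we apply the following *greedy rule*. Take an uncolored, unreserved edge $vz$. Among the bundles with a missing color, choose one of least load at $v$, and give $vz$ a missing color of that bundle. Here the *load* of a bundle at $v$ is the weight of the edges leaving $v$ whose present color belongs to the bundle and was assigned by this rule.

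When at most $t$ bundles have missing colors, match these bundles to distinct blocks in their lists. Each block contains $m$ reserved edges entering $z$, which suffice for the missing colors of its bundle.

*The degrees.* The weighted degree of $v$ in a bundle has three parts.

- Edges colored while free contribute at most $(3k/\theta)\mu(v)$.
- The loads at $v$ sum to at most $w_G(v)$, so the greedy rule contributes at most $w_G(v)/t+\mu(v)$.
- Reserved edges come from at most $am$ classes, and contribute at most $am\,(w_G(v)/q+\mu(v))$.

The coefficient of $w_G(v)$ is $(a+2)/(2t)\le21m/(\theta^2k)$. Since $am\le k$, the coefficient of $\mu(v)$ is at most $3k/\theta+k+1\le4k/\theta$. □

### 6.2 Repeated division

**Theorem 6.2** *Let $L\ge1$ be an integer and let $0<\varepsilon\le1/2$. In a $k$-edge-outconnected graph $G$ one can find in expected polynomial time at least $(1-\varepsilon)k$ edge-disjoint arborescences, each with weighted degrees at most*
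$$(8L/\varepsilon)^{2L}\left(\frac{w_G(v)}k+2k^{1/L}\mu(v)\right).$$

**Proof:** Let $\theta=\varepsilon/L$, $\;x=k^{1/L}$, and $\beta=64/\theta^2$. We maintain edge-disjoint $K$-edge-outconnected spanning subgraphs with weighted degrees at most $KB(v)$. Initially there is one subgraph, with $K=k$ and $B(v)=w_G(v)/k$. In each round, every subgraph is divided as follows.

- If $K<8/\theta$, take $K$ arborescences by Edmonds' theorem. This multiplies $B$ by at most $8/\theta$.
- Otherwise apply Lemma 6.1 with $m=\max\{1,\lfloor\theta K/(8x)\rfloor\}$. Note that $K/m\le16x/\theta$.

In both cases we may take $\beta(B(v)+x\mu(v))$ as the new value of $B(v)$, and the new value of $K$ is at most $\max\{1,K/x\}$. The product of $K$ and the number of subgraphs is multiplied by at least $1-\theta$.

After at most $L$ rounds $K=1$. There are then at least $(1-\theta)^Lk\ge(1-\varepsilon)k$ subgraphs, and $B(v)\le\beta^L(w_G(v)/k+2x\mu(v))$. Take an arborescence in each subgraph. □

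Once no arborescence takes a large share of any degree, random unions of arborescences are almost perfectly balanced. This lets us reduce $k$ to a power of $\log n$.

**Lemma 6.3** *For every $0<\varepsilon\le1/2$ there is a constant $A$ with the following property. In a $k$-edge-outconnected graph $G$ one can find in expected polynomial time, for some $K\le\min\{k,A\log^5n\}$, at least $(1-\varepsilon)k/K$ edge-disjoint $K$-edge-outconnected spanning subgraphs with weighted degrees at most $(1+\varepsilon)K\,(w_G(v)/k+\mu(v))$.*

**Proof:** Maintain subgraphs as in the previous proof, starting with $B(v)=w_G(v)/k+\mu(v)$. While $K>A\log^5n$, let $\theta=\varepsilon/(16\log K)$ and treat each subgraph as follows.

Theorem 6.2 with $L=4$ gives at least $(1-\theta)K$ arborescences, each with weighted degrees at most $3(32/\theta)^8K^{1/4}B(v)$. Assign them independently and uniformly to $s=\lceil\sqrt K\,\rceil$ classes. Consider the following bad events:

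- a given class has fewer than $(1-2\theta)K/s$ members;
- the union of a given class has weighted degree more than $(1+\theta)KB(v)/s$ at a given node $v$.

By Chernoff's bounds, each of these $s(n+1)$ events has probability $\exp(-\Omega(\theta^{10}K^{1/4}))$. Since $K>A\log^5n$, for sufficiently large $A$ none of them occurs with probability at least $1/2$. Repeat the assignment until none occurs.

Keep $K'=\lceil(1-2\theta)K/s\rceil$ arborescences of each class, and let their union be a new subgraph. For large $A$ we have $K'\le\sqrt K$. In this round the product of $K$ and the number of subgraphs is multiplied by at least $1-2\theta$, and $B$ is multiplied by $(1+\theta)/(1-2\theta)\le1+4\theta$.

The value of $\log K$ is at least halved in each round, so the values of $\theta$ sum to at most $\varepsilon/8$. The two accumulated factors are therefore at least $1-\varepsilon$ and at most $e^{\varepsilon/2}\le1+\varepsilon$. □

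We can now prove Theorem 1.3. The subgraphs of Lemma 6.3 have $K=O(\kappa^5)$.

For (i), choose $0<\varepsilon'\le\varepsilon/2$ such that $(1+\varepsilon')/(\varepsilon-\varepsilon')\le(1+\eta)/\varepsilon$. Apply Lemma 6.3 with $\varepsilon'$, and then apply Theorem 1.1 to each subgraph with $\ell=\lceil(1-\varepsilon+\varepsilon')K\rceil$. This gives at least $(1-\varepsilon')(1-\varepsilon+\varepsilon')k\ge(1-\varepsilon)k$ arborescences. Since $K-\ell+1>(\varepsilon-\varepsilon')K$, their weighted degrees are at most
$$\frac{1+\eta}{\varepsilon}\left(\frac{w_G(v)}k+\mu(v)\right)+138K^9\mu(v),$$
as required.

For (ii), apply Lemma 6.3 with $\varepsilon/2$, and then apply Theorem 6.2 to each subgraph with $\varepsilon/2$ and $L=\lceil5/\eta\rceil$. This gives at least $(1-\varepsilon)k$ arborescences. The bound follows because $L$ is a constant and $K^{1/L}=O(\kappa^\eta)$. This completes the proof of Theorem 1.3.
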